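# A short proof of the central limit theorems for two-step adaptive directional stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive directional stratification (ADS-2) estimates a failure probability in two steps: a learning sample estimates the variance in each stratum, and the remaining draws are allocated accordingly. Munoz Zuniga, Garnier, Remy and de Rocquigny obtained central limit theorems for two ADS-2 estimators, one of which recycles the learning sample, each in two regimes. We derive the four results by one short argument. It rests on an $\ell^1$ stability inequality for the allocation and on the additivity of variances, and it needs no optimization theory, large deviations, martingale limit theorem or maximal inequality. We assume a fixed number of strata, with finite variances that are not all zero, and a vanishing safeguard fraction. The learning sample is allocated proportionally, as in the original method. Its size tends to infinity, and its share of the budget has a limit less than one.

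## 1 Introduction

The reliability of a structure with random input $X$ and failure function $G$ is measured by
$$P_f=\mathbb P\big(G(X)<0\big).$$
When $G$ is expensive to evaluate, it pays to learn where simulations are most useful before spending the whole budget. The ADS-2 method of Munoz Zuniga et al. (2012) [7] does this, and its confidence intervals rest on two central limit theorems, Propositions 7 and 9 of that paper. These are the results we reprove. (We follow the numbering of the version of [7] whose section 7 contains the proofs.) A proof has to deal with three features of the method.

**(D1)** The number of draws in each stratum is random.

**(D2)** For the recycling estimator, this number depends on some of the values being averaged.

**(D3)** A sorting algorithm selects a set of strata that get no further allocation, and this set is a discontinuous function of the estimated variances.

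In [7], the algorithm is analyzed by Lagrangian duality, and the selected set is controlled by a large deviation estimate. The error is then split into blocks, differently in each regime, and a remainder is bounded with Wald's second identity. Earlier, Cannamela et al. (2008) [2] gave a two-step limit theorem for a learning sample of negligible relative size. Étoré and Jourdain (2010) [4], whose procedure already contains the sorting algorithm, let the number of steps tend to infinity and applied a martingale central limit theorem to an interpolated sequence. Morikawa et al. (2026) [6] also use a martingale theorem, for a fully sequential rule. The results of [2, 4, 6] have the unconstrained optimal variance as their limit, whereas two steps with a fixed learning fraction can give a larger one.

The shortest proof that we can assemble from earlier work goes through the random-index theorem of Anscombe (1952) [1] and Rényi (1957) [9]; see Melfi and Page (2000) [5] for adaptive allocation. It handles (D1) and (D2) with Kolmogorov's maximal inequality. For (D3), one shows that the algorithm computes the unique solution of a convex program, and then that this solution is continuous in the data.

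Here we remove both the maximal inequality and the convex program. The output of the algorithm is a coordinatewise maximum of two vectors, and a short inequality shows that this maximum is stable (Proposition 2). The random and limiting sample sizes then differ only by fresh draws, whose contribution has an exactly computable second moment. The only limit theorems used for the main result are the strong law of large numbers, the i.i.d. central limit theorem and Slutsky's lemma, together with bounded convergence.

Several ingredients are borrowed. The threshold, or water-filling, form of the allocation is known; Wójciak [10, Theorem 3.1] derives it from the Karush–Kuhn–Tucker conditions. Obtaining an $\ell^1$ bound from monotonicity and conservation of mass is an idea of Crandall and Tartar (1980) [3]. Comparison with a deterministic sample size goes back to [1], and our second moment computation is an elementary case of the Wald identity used in [7]. Our contribution is the stability inequality for this allocation and the single argument that it permits.

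## 2 Preliminary: stratification, allocation and stability

Directional simulation writes $P_f=\mathbb E\,\xi(A)$, where $A$ is uniform on the unit sphere of $\mathbb R^p$ and $\xi(A)$ is the conditional failure probability in direction $A$. We use only this representation and $\mathbb E\,\xi(A)^2<\infty$.

Fix a partition of the sphere into strata $q_1,\dots,q_m$ of probabilities $\rho_i>0$. In [7] these are the $2^p$ quadrants. Let $P_i$ and $\sigma_i^2$ be the mean and variance of $\xi(A)$ given $A\in q_i$, so that $P_f=\sum_i\rho_iP_i$. Put $a_i=\rho_i\sigma_i$. As in [7], we assume

**(H)** $\sigma_i>0$ for at least one $i$.

We write $\|x\|=\sum_i|x_i|$, and $x\vee y$ for the coordinatewise maximum.

The allocation of Neyman (1934) [8] is $a/\|a\|$, with associated variance
$$\sigma^2_{opt1}=\|a\|^2 .$$
If a share $b_i>0$ of the budget has already been spent in stratum $i$, with $\|b\|<1$, ADS-2 uses the following rule instead. It is Algorithm 1 of [7], written in terms of total shares ($b_i=\gamma_1\beta_i$ in the notation used there).

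**Algorithm 1.** The inputs are $a\neq0$ and $b$.

(a) Relabel the strata so that those with $a_i=0$ come first and the others follow in decreasing order of $t_i=b_i/a_i$.

(b) Let $i^*$ be the largest $i<m$ such that $a_i=0$ or
$$\sum_{j\le i}b_j+t_i\sum_{j>i}a_j\ \ge\ 1, \tag{1}$$
with $i^*=0$ if there is none. Put $K=\{1,\dots,i^*\}$.

(c) Define the total shares
$$s_i=b_i\quad(i\in K),\qquad s_i=a_i\,\frac{1-\sum_{j\in K}b_j}{\sum_{j\notin K}a_j}\quad(i\notin K).$$
Return the second-step weights $(s-b)/(1-\|b\|)$, in the original labelling.

The associated variance is
$$\sigma^2_{opt2}=\sum_{i\in K}\frac{a_i^2}{b_i}+\frac{\big(\sum_{i\notin K}a_i\big)^2}{1-\sum_{i\in K}b_i}. \tag{2}$$

We now describe both allocations without $K$. Let $a,b\in[0,\infty)^m$ with $a\ne0$ and $\|b\|<1$. On $[0,\infty)$, the function
$$F(t)=\|b\vee ta\|$$
is continuous, nondecreasing and unbounded. It starts at $\|b\|$ and is strictly increasing once it exceeds that value. Hence $F(\lambda)=1$ for exactly one $\lambda>0$, and we set
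$$Q(a,b)=b\vee\lambda a,\qquad V(a,b)=\sum_{i:\,a_i>0}\frac{a_i^2}{Q_i(a,b)}. \tag{3}$$
In particular, $Q(a,0)=a/\|a\|$ and $V(a,0)=\sigma^2_{opt1}$. The corresponding identification for Algorithm 1 is checked in section 6.1.

**Proposition 1.** *The total shares of Algorithm 1 are $s=Q(a,b)$, and $\sigma^2_{opt2}=V(a,b)$.*

The next inequality, proved in section 6.2, disposes of (D3).

**Proposition 2.** *Let $a,a',b,b'\in[0,\infty)^m$, with $a,a'\neq0$ and $\|b\|,\|b'\|<1$. Then*
$$\|Q(a',b')-Q(a,b)\|\ \le\ 2\|b'-b\|+2\,\frac{\|a'-a\|}{\|a\|}.$$

## 3 The two ADS-2 estimators

### 3.1 The learning step

Let $(A^i_j)_{1\le i\le m,\ j\ge1}$ be independent, with $A^i_j$ distributed as $A$ given $A\in q_i$. Since our conclusions concern laws, we may use the same array for every budget $n$.

Choose a learning fraction $\gamma_1(n)\in(0,1)$ and a safeguard fraction $\varepsilon(n)\in[0,1]$, and put $\gamma_2(n)=1-\gamma_1(n)$. As in [7, section 3.1], the learning step is proportional: it uses the first
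$$n_i=\lfloor\gamma_1(n)\,n\rho_i\rfloor$$
draws of stratum $i$. For $n_i\ge2$, let $\tilde\sigma_i^2$ be the unbiased sample variance of $\xi(A^i_1),\dots,\xi(A^i_{n_i})$, and put $\tilde a_i=\rho_i\tilde\sigma_i$.

Let $\tilde W^r$ be the weights returned by Algorithm 1 on the inputs $\tilde a$ and $\gamma_1(n)\rho$, and let $\tilde W^{nr}=\tilde a/\|\tilde a\|$.

### 3.2 Recycling and non-recycling: definitions and limit laws

The sample sizes are
$$N_i^r=\Big\lfloor(1-\varepsilon(n))\big(n_i+\lfloor\gamma_2(n)n\tilde W_i^r\rfloor\big)+\varepsilon(n)\rho_in\Big\rfloor, \tag{4}$$
$$N_i^{nr}=\Big\lfloor(1-\varepsilon(n))\lfloor\gamma_2(n)n\tilde W_i^{nr}\rfloor+\varepsilon(n)\rho_in\Big\rfloor. \tag{5}$$
The recycling and non-recycling estimators are
$$\hat P_r=\sum_{i=1}^m\frac{\rho_i}{N_i^r}\sum_{j=1}^{N_i^r}\xi(A^i_j),\qquad
\hat P_{nr}=\sum_{i=1}^m\frac{\rho_i}{N_i^{nr}}\sum_{j=1}^{N_i^{nr}}\xi(A^i_{n_i+j}).$$

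Two conventions cover the cases where these formulas are undefined. If $\tilde a=0$, both weight vectors are taken to be $\rho$. A sample size equal to $0$ is replaced by $1$; this never occurs with the safeguard $\varepsilon(n)=2/(n\rho_i)$ proposed in [7].

The main result is proved in section 6.3.

**Proposition 3 (main result).** *Assume (H), $\mathbb E\,\xi(A)^2<\infty$, and*
$$\varepsilon(n)\to0,\qquad \gamma_1(n)\to\gamma\in[0,1),\qquad n\gamma_1(n)\to\infty .$$
*Then*
$$\sqrt n\,(\hat P_r-P_f)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,V(a,\gamma\rho)\big),\qquad
\sqrt n\,(\hat P_{nr}-P_f)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{\sigma^2_{opt1}}{1-\gamma}\Big).$$

By Proposition 1, this contains the four limit theorems of [7], with the following variances.

| Regime | Recycling ([7], Proposition 7) | Non-recycling ([7], Proposition 9) |
|---|---|---|
| $\gamma_1(n)\to0$ and $n\gamma_1(n)\to\infty$ | $\sigma^2_{opt1}$ | $\sigma^2_{opt1}$ |
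| $\gamma_1(n)=\gamma_1\in(0,1)$ | $\sigma^2_{opt2}$ | $\sigma^2_{opt1}/(1-\gamma_1)$ |

## 4 An extension to other prior allocations

Munoz Zuniga et al. mention that prior information could guide the learning step. Formula (4) may then discard a few learning draws. This does not affect the form of the limit, as we show in section 6.4 using Kolmogorov's inequality. The extension is not needed for the four theorems above.

**Proposition 4.** *Let $w$ be a probability vector with positive entries. In section 3, take $n_i=\lfloor\gamma_1(n)nw_i\rfloor$ and run Algorithm 1 with $b=\gamma_1(n)w$. Under the assumptions of Proposition 3, its conclusions hold with $V(a,\gamma w)$ in place of $V(a,\gamma\rho)$.*

## 5 Discussion and conclusion

The proof is short because it follows the shares $Q$ rather than the set $K$. Proposition 2 holds at $b=0$, so a vanishing learning fraction needs no separate treatment. The learning draws stay inside an ordinary i.i.d. sum, so no joint limit of blocks is needed. Rounding and strata of zero variance are covered by the same argument.

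Avoiding $K$ also matters when there are ties. Take four equiprobable strata, $\gamma_1=1/2$, and $\sigma$ proportional to $(1,2,2,3)$. Then $b_1=\lambda a_1=1/8$ and $K=\{1\}$. For $\tilde\sigma$ near $\sigma$, the estimated set $\tilde K$ differs from $K$ exactly when
$$7\tilde\sigma_1-\tilde\sigma_2-\tilde\sigma_3-\tilde\sigma_4>0 .$$
Suppose that $\xi$ is bounded and that $(\xi(A^1_1)-P_1)^2$ is not almost surely constant. By the delta method, $\sqrt n$ times the left side has a centered nondegenerate Gaussian limit, so $\mathbb P(\tilde K\ne K)\to1/2$. The exponential bound on this probability in [7, equation (41)] therefore needs an assumption excluding ties. Proposition 3 shows that the limit theorems themselves need none.

## 6 Proofs

### 6.1 Proof of proposition 1

If $a_i>0$, the ordering in step (a) gives $b_j\ge t_ia_j$ for $j\le i$ and $b_j\le t_ia_j$ for $j>i$. The left side of (1) is therefore $F(t_i)$, and (1) says that $t_i\ge\lambda$. This fails for $i=m$, since $F(t_m)=\|b\|<1$. Hence
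$$K=\{i:\ b_i\ge\lambda a_i\}.$$
The equation $F(\lambda)=1$ now reads $\sum_{j\in K}b_j+\lambda\sum_{j\notin K}a_j=1$, so step (c) gives $s=b\vee\lambda a$. Substituting the values of step (c) in $\sum_ia_i^2/s_i$ gives (2). ∎

### 6.2 Proof of proposition 2

Write $s=Q(a,b)=b\vee\lambda a$ and $s'=Q(a',b')=b'\vee\lambda'a'$. Consider the vector built from the new data and the old threshold:
$$u=b'\vee\lambda a'.$$
All nonzero coordinates of $s'-u$ have the sign of $\lambda'-\lambda$, and both $s$ and $s'$ sum to $1$. Thus
$$\|s'-u\|=\Big|\sum_i(s_i'-u_i)\Big|=\Big|\sum_i(s_i-u_i)\Big|\le\|s-u\|.$$
It follows that
$$\|s'-s\|\le2\|s-u\|\le2\|b'-b\|+2\lambda\|a'-a\|.$$
Finally, $\lambda\|a\|\le\|s\|=1$. ∎

### 6.3 Proof of proposition 3

We treat the two estimators together, with the notation below. The integer $k_i$ counts the recycled draws, and the dependence on $n$ is left implicit.

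| $\hat P$ | $N_i$ | $k_i$ | $S_i(l)$ | $s$ |
|---|---|---|---|---|
| $\hat P_r$ | $N_i^r$ | $n_i$ | $\sum_{j=1}^l\big(\xi(A^i_j)-P_i\big)$ | $Q(a,\gamma\rho)$ |
| $\hat P_{nr}$ | $N_i^{nr}$ | $0$ | $\sum_{j=1}^l\big(\xi(A^i_{n_i+j})-P_i\big)$ | $(1-\gamma)\,Q(a,0)$ |

If $\sigma_i=0$, then $S_i$ vanishes almost surely. If $\sigma_i>0$, then $s_i>0$. In both rows,
$$\sqrt n\,(\hat P-P_f)=\sum_{i:\,\sigma_i>0}\rho_i\,\frac n{N_i}\,\frac{S_i(N_i)}{\sqrt n}\qquad\text{a.s.} \tag{6}$$

*Step 1: the shares converge.* Since $n_i\to\infty$, the strong law gives $\tilde a\to a\neq0$ almost surely. Suppose $\tilde a\ne0$. By Proposition 1 and formulas (4) and (5), $N_i/n$ is within $\varepsilon(n)+3/n$ of $Q_i(\tilde a,\gamma_1(n)\rho)$ in the first row, and of $\gamma_2(n)Q_i(\tilde a,0)$ in the second. Proposition 2 yields
$$N_i/n\to s_i\qquad\text{a.s.} \tag{7}$$

*Step 2: the sample sizes may be made deterministic.* Put $M_i=\max(k_i,\lfloor ns_i\rfloor)$. Since $\lim k_i/n\le s_i$, we have $M_i/n\to s_i$. We also have $N_i\ge k_i$, because (4) is the integer part of a convex combination of two numbers that are at least $n_i$.

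Condition on the learning sample, which fixes $N_i$. Both $N_i$ and $M_i$ are at least $k_i$, so all recycled terms cancel in $S_i(N_i)-S_i(M_i)$. Up to sign, what remains is a sum of $|N_i-M_i|$ centered i.i.d. terms, independent of the learning sample. Their variances add, so
$$\mathbb E\bigg[\Big(\frac{S_i(N_i)-S_i(M_i)}{\sqrt n}\Big)^2\bigg]=\sigma_i^2\ \mathbb E\Big|\frac{N_i}n-\frac{M_i}n\Big|\longrightarrow0. \tag{8}$$
The limit follows from (7) by bounded convergence, as $0\le N_i,M_i\le n$.

*Step 3: conclusion.* The variables $S_i(M_i)/\sqrt n$ are independent across strata, and each is a normalized i.i.d. sum of deterministic length. By the central limit theorem, they converge jointly to independent $\mathcal N(0,s_i\sigma_i^2)$ variables. By (7), (8) and Slutsky's lemma, the sum (6) converges to a centered Gaussian law with variance
$$\sum_{i:\,\sigma_i>0}\frac{\rho_i^2}{s_i^2}\,s_i\sigma_i^2=\sum_{i:\,a_i>0}\frac{a_i^2}{s_i}.$$
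This equals $V(a,\gamma\rho)$ in the first row and $\|a\|^2/(1-\gamma)$ in the second. ∎

### 6.4 Proof of proposition 4

Repeat section 6.3 with $\gamma_1(n)w$ and $\gamma w$ in place of $\gamma_1(n)\rho$ and $\gamma\rho$. The only assertion that may fail is $N_i\ge n_i$, for the recycling estimator.

Put $N_i'=\max(N_i,n_i)$. Then $N_i'/n\to s_i$ almost surely, and (8) holds with $N_i'$ in place of $N_i$. By (4), we have $N_i\ge n_i-d_i$, where $d_i=\lceil\varepsilon(n)n_i\rceil=o(n)$. Therefore
$$|S_i(N_i')-S_i(N_i)|\le\max_{0\le l\le d_i}|S_i(n_i)-S_i(n_i-l)|.$$
Kolmogorov's inequality states that partial sums $T_l$ of independent, centered, square-integrable variables satisfy $\mathbb P(\max_{l\le d}|T_l|\ge x)\le\operatorname{Var}(T_d)/x^2$. For every $\eta>0$, the maximum above thus exceeds $\eta\sqrt n$ with probability at most $d_i\sigma_i^2/(\eta^2n)$, which tends to $0$. Hence $(S_i(N_i)-S_i(M_i))/\sqrt n\to0$ in probability, which is all that Step 3 requires of (8). ∎
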